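# Linear and Quadratic Thresholds for the Volunteer's Dilemma on Vertex-Transitive Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Volunteer's Dilemma on a network, a Volunteer pays a cost $c$ and collects a benefit $b$ only if all $k$ of its neighbors volunteer too. Under death-birth updating and weak selection, Volunteers are favored when $b/c$ exceeds a threshold. In a large well-mixed population, that threshold is $k+1$. I prove that on every connected, non-complete, vertex-transitive graph of degree $k$, it is at least an absolute constant times $k$. The proof uses an electrical potential for coalescing random walks. I then construct, for each $k\ge3$, vertex-transitive graphs of diverging girth whose limiting thresholds fill an interval running from $k+O(1)$ to $k^2/6+O(k)$. So the lower bound has the right order, and no neighborhood of fixed radius determines even the order of the threshold.

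*Section 2 expresses the threshold in terms of ancestral lineages. Section 3 derives two explicit bounds, and Section 4 proves the linear one. Section 5 builds the examples and can be read directly after Section 2. Section 6 separates what is new from what is borrowed.*

## 1. Introduction

Imagine a crew whose work is wasted if a single member fails to turn up. Each additional member makes success less likely. Can we compensate by arranging who works with whom?

Stacey [1, Chapter 4] studies this question as an evolutionary game on symmetric graphs, and compares it with the Prisoner's Dilemma. For that game the answer is known exactly. On a $k$-regular graph with $N>2k$ vertices, the critical benefit-to-cost ratio is $k(N-2)/(N-2k)$, however the graph is wired [2, 3].

The Volunteer's Dilemma involves correlations among many sites, and it is harder. For the hexagonal lattice, a mean-field factorization in [1] gives a threshold of $3/5$, which the author distrusts. A Monte Carlo calculation at a positive mutation rate gives about $4$. The simulations there suggest that spatial structure helps Volunteers, and that short loops account for the differences between graphs of equal degree.

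We determine how far both suggestions can be taken. Write $(b/c)^*$ for the weak-selection threshold defined in Section 2.

**Theorem 1.** *There is an absolute constant $C_*$ such that every connected, non-complete, vertex-transitive simple graph with $N$ vertices and degree $k\ge2$ satisfies*

$$
\boxed{\;(b/c)^*\ \ge\ \max\left\{2,\ \ \Big(1-\frac2N\Big)\frac{k-1}{1+3\ln k},\ \ \frac{k}{C_*}\right\}.\;}
$$

**Theorem 2.** *For each $k\ge3$ there are numbers $\theta_k^-<\theta_k^+$, given in Eq. (17), with*

$$
\boxed{\;\theta_k^-=k+O(1),\qquad \theta_k^+=\tfrac16k^2+O(k),\;}
$$

*such that every $\theta\in[\theta_k^-,\theta_k^+]$ is the limit of $(b/c)^*$ along a sequence of connected vertex-transitive $k$-regular graphs whose girth tends to infinity.*

In a large well-mixed population with randomly drawn groups, Volunteers are favored when $\int_0^1(bx^k-c)\,dx>0$, that is, when $b/c>k+1$ [4]. A vertex-transitive network can therefore lower the threshold by at most a constant factor. It can raise the threshold by a factor of about $k/6$, without containing any short loops.

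## 2. Model and Methods

### 2.1 The Game

Let $G$ be as in Theorem 1, and let $P$ be its adjacency matrix divided by $k$. Each site $x$ holds a Volunteer ($s_x=1$) or a Slacker ($s_x=0$), whose payoff is

$$
f_x=-c\,s_x+b\,s_x\prod_{y\sim x}s_y .
$$

Each individual dies at rate 1. It is replaced by a copy of a neighbor $x$, chosen with probability proportional to $e^{wf_x}$.

Let $\rho_V$ and $\rho_S$ be the fixation probabilities of a single Volunteer and a single Slacker. The threshold $(b/c)^*$ is the value of $b/c$ at which the derivative of $\rho_V-\rho_S$ at $w=0$ turns positive. This is the rare-mutation criterion of [1]. Selection is always taken to be weak before $N$ is taken to be large.

We fix a focal site $o$ and write $A$ for the set consisting of $o$ and its neighbors.

### 2.2 Resistance

Let $\Pi$ be the matrix with all entries $1/N$. Put $p_t=e^{-t(I-P)}$ and $Z=\int_0^\infty(p_t-\Pi)\,dt$, so that $(I-P)Z=I-\Pi$ and

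$$
P^jZ=Z-\sum_{i=0}^{j-1}(P^i-\Pi). \tag{1}
$$

A signed measure $\mu$ of total mass zero has energy

$$
\mathcal E(\mu)=\langle\mu,Z\mu\rangle=\max_\phi\big[2\langle\phi,\mu\rangle-\langle\phi,(I-P)\phi\rangle\big]\ \ge\ \mu(x)^2 \tag{2}
$$

for every $x$. The inequality comes from choosing $\phi=\mu(x)\delta_x$.

The effective resistance is $R(x,y)=\mathcal E(\delta_x-\delta_y)$. By transitivity, $R(x,y)=2(Z_{oo}-Z_{xy})$, and hence

$$
(I-P)R(\cdot,y)=\frac2N-2\delta_y . \tag{3}
$$

In particular, $\sum_yP(x,y)R(x,y)=2-2/N$. Also, the resistance between two rate-one random walkers has drift $-4/N$ until they meet.

Define the *excess resistance* $\xi(x,y)=R(x,y)-2+2/k$. For $x\ne y$, Eq. (1) gives

$$
\xi(x,y)\ \ge\ R(x,y)-2+2P(x,y)=\mathcal E(P\delta_x-P\delta_y)\ \ge\ 0. \tag{4}
$$

### 2.3 The Threshold in Terms of Lineages

At $w=0$ the dynamics is the voter model, whose ancestral lineages are coalescing random walks. For a nonempty set $B$, let $T(u,B)$ be the time at which the lineage of $u$ first merges with a lineage from $B$. It is zero if $u\in B$. Enlarging $B$ can only shorten it, and by Eq. (3),

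$$
\mathbb E\,T(u,\{x\})=\tfrac14NR(u,x). \tag{5}
$$

Let $\nu[F]$ be the neutral expectation of $\int_0^\infty F\,dt$, summed over the $2N$ initial states that contain a single Volunteer or a single Slacker. Define

$$
\Lambda(u,B)=\nu\big[\,s\equiv1\text{ on }B,\ s_u=0\,\big].
$$

We evaluate this by tracing lineages back to time zero. The single-Slacker starts contribute the time during which the lineage of $u$ stays apart from those of $B$. The single-Volunteer starts contribute the part of that time during which $B$ has a single ancestor. Therefore

$$
\Lambda(u,B)=\mathbb E\int_0^{T(u,B)}\!\big(1+\mathbf 1\{B\text{ has merged by time }t\}\big)\,dt\ \le\ 2\,\mathbb E\,T(u,B). \tag{6}
$$

In particular, $\Lambda(u,\{x\})=NR(u,x)/2$.

Under selection, the number of Volunteers has drift $w\langle f,(I-P^2)s\rangle+O(w^2)$. Integrating this until fixation from each of the $2N$ starts, and using transitivity, we find

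$$
N(\rho_V-\rho_S)=w\sum_uP^2(o,u)\big[b\,\Lambda(u,A)-c\,\Lambda(u,\{o\})\big]+O(w^2).
$$

By Eq. (1), the sum multiplying $c$ is $N-2$. So

$$
\boxed{\;(b/c)^*=\frac{N-2}{\bar\Lambda},\qquad \bar\Lambda=\sum_uP^2(o,u)\,\Lambda(u,A).\;} \tag{7}
$$

The denominator is positive because $G$ is not complete.

## 3. Two Explicit Bounds

Let $o\to v\to u$ be a two-step random walk. The measure $\nu$ is symmetric under exchanging the two strategies, so

$$
\Lambda(u,A)\le\Lambda(u,\{o,v\})=\tfrac14N\big[R(u,o)+R(u,v)-R(o,v)\big].
$$

The last two resistances have the same mean. Thus $\bar\Lambda\le(N-2)/2$, which gives $(b/c)^*\ge2$. This rules out the mean-field value $3/5$.

For the second bound, let $D=A\setminus\{o\}$, and consider the event that $s\equiv1$ on $D$. Summed over the $2N$ starts, the expected number of exits from this event is

$$
\sum_{v\in D}\sum_uP(v,u)\Lambda(u,D)\ \ge\ k\bar\Lambda .
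$$

The event holds initially for $N-k$ of the starts, and it holds finally for an expected $N$ of them. So exits are no more numerous than entries. An entry requires a lone Slacker in $D$, and then occurs at rate at most 1. Writing $T_v=T(v,D\setminus\{v\})$, we obtain

$$
k\bar\Lambda\ \le\ \sum_{v\in D}\Lambda(v,D\setminus\{v\})\ \le\ 2\sum_{v\in D}\mathbb E\,T_v . \tag{8}
$$

Now fix $v_0\in D$ and keep a list of the lineages from $D$. Strike each $v\neq v_0$ from the list at time $T_v$. When the list has $m$ entries, at positions $x_1,\dots,x_m$, its moment of inertia is

$$
J=\frac1{2m}\sum_{i,j}R(x_i,x_j).
$$

Initially $J=k(1-2/N)$, and finally $J=0$. Apart from deletions, $J$ has drift $-2(m-1)/N$.

Deleting an entry at $x$ lowers $J$ by $\frac{m-1}m\mathcal E(\delta_x-\mu)$, where $\mu$ is the empirical distribution of the other entries. At most one of those is at $x$. By Eq. (2), the decrease is at least

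$$
\frac{(m-2)^2}{m(m-1)}\ge1-\frac3m .
$$

Simultaneous deletions are performed one after the other. It follows that

$$
\frac2N\sum_{v\ne v_0}\mathbb E\,T_v\ \le\ k-\sum_{m=2}^k\Big(1-\frac3m\Big)\ \le\ 1+3\ln k .
$$

Averaging over $v_0$ and using Eq. (8) gives $\bar\Lambda\le N(1+3\ln k)/(k-1)$. This is the second bound of Theorem 1.

## 4. A Linear Bound

The logarithm arose because we lost a fixed amount each time the list was halved. To remove it, we need a potential whose losses can be summed over all scales.

### 4.1 Grounding the Lineages

Fix a nonempty set $B$ and a site $u\notin B$. Connect each site of $B$ to ground through a unit resistor, and inject unit current at $u$. The voltage is

$$
g=(I-P+\mathbf 1_B)^{-1}\delta_u\ \ge\ 0 .
$$

Let $a=g\mathbf 1_B$ be the currents to ground. Then $\sum_xa_x=1$ and $(I-P)g=\delta_u-a$, so $g$ differs from $Z(\delta_u-a)$ by a constant. Put

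$$
\Gamma=g(u)=\mathcal E(\delta_u-a)+|a|^2,\qquad \Phi=\Gamma-1=(Pg)(u)\ge0,\qquad \Psi=\Phi+\frac1k ,
$$

where $|\cdot|$ is the Euclidean norm. The potential we use is $\Psi=\Psi(u,B)$.

For any probability vector $a'$ on $B$, define

$$
Q(u,a')=\mathcal E(\delta_u-a')+|a'|^2-1+\frac1k .
$$

When we expand around $a$, the cross terms cancel because $g=a$ on $B$. Thus

$$
Q(u,a')=\Psi+\mathcal E(a'-a)+|a'-a|^2\ \ge\ \Psi . \tag{9}
$$

**Lemma 3.** *For $x\in B$, let $\eta_x=\Psi+\xi(u,x)$. Then:*

1. $\mathcal E(a-\delta_x)+|a-\delta_x|^2=R(u,x)-\Phi$.
2. $\sum_xa_xR(u,x)\le2\Gamma$. *Equivalently,* $\sum_xa_x\xi(u,x)\le2\Psi$.
3. $a_x^2\le\frac12\Psi\eta_x$ *and* $a_x^3\le\frac32\Psi^2$.
4. *If $\Psi\le\frac14$, then* $\Psi(u,B\setminus\{x\})-\Psi\le(2-2/k)\,a_x^2+17\,\Psi^{4/3}\eta_x$.

*Proof.* For part 1, write $a-\delta_x=(\delta_u-\delta_x)-(\delta_u-a)$. Its energy is $R(u,x)-2(\Gamma-a_x)+\Gamma-|a|^2$. Add $|a-\delta_x|^2=|a|^2-2a_x+1$.

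For part 2, pair the equation $(I-P)g=\delta_u-a$ with $R(u,\cdot)$ and use Eq. (3). This gives $\sum_xa_xR(u,x)=2\Gamma-\frac2N\sum_yg(y)$.

For part 3, put $\tilde g=g-\delta_u$. Then $\langle\tilde g,(I-P)\tilde g\rangle=\Gamma-|a|^2-1\le\Phi$. Since $2a_x=(Pg)(x)$, the Cauchy–Schwarz inequality and Eq. (4) give

$$
2a_x=\Phi+P(x,u)+\langle P\delta_x-P\delta_u,\tilde g\rangle\ \le\ \Psi+\sqrt{\Psi\,\xi(u,x)} .
$$

Squaring yields the first inequality. Part 2 gives $a_x\eta_x\le3\Psi$, which yields the second.

For part 4, note that $a_x<\frac12$ by part 3. Take $a'=a+\frac{a_x}{1-a_x}(a-\delta_x)$, which vanishes at $x$. By Eq. (9) and part 1, deleting $x$ raises $\Psi$ by at most

$$
\frac{a_x^2R(u,x)}{(1-a_x)^2}\le a_x^2(1+6a_x)\Big(2-\frac2k+\xi(u,x)\Big)\le\Big(2-\frac2k\Big)a_x^2+a_x^2\big(12a_x+4\xi(u,x)\big).
$$

Part 3 gives $a_x\le\eta_x/\sqrt2$ and $a_x^2\le(3/2)^{2/3}\Psi^{4/3}$. Finally, $(6\sqrt2+4)(3/2)^{2/3}<17$. ∎

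### 4.2 The Drift of the Potential

Now let $u$ and the sites of $B$ move as coalescing walkers, with generator $\mathcal L$. Set $\Psi=0$ once $u$ has merged. Define

$$
\kappa=2\sum_{x\in B}P(u,x),\qquad m_x=\sum_{y\in B}P(x,y).
$$

These are the rate at which $u$ merges and the rate at which $x$ jumps onto another site of $B$.

**Lemma 4.** *If $u\notin B$ and $\Psi\le\frac14$, then*

$$
\mathcal L\Psi\ \le\ -\frac2N+\frac{\kappa\Psi^2}4+17\,\Psi^{4/3}\sum_{x\in B}m_x\eta_x .
$$

*Proof.* Suppose that each walker carries its weight $a_x$ along when it jumps. The energy $\mathcal E(\delta_u-a)$ then changes by

$$
\alpha(y)=R(u,y)+2\big(g(y)-g(u)\big)\qquad\text{when }u\to y,
$$

$$
\beta(x,y)=a_x^2R(x,y)+2a_x\big(g(x)-g(y)\big)\qquad\text{when }x\to y .
$$

By Eq. (3) and $(I-P)g=\delta_u-a$,

$$
\sum_yP(u,y)\alpha(y)=-\frac2N,\qquad\sum_yP(x,y)\beta(x,y)=-\frac{2a_x^2}N .
$$

These changes therefore have total drift at most $-2/N$. We compare them with the true changes of $\Psi$.

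*Jumps to vacant sites.* The true change is no larger, by Eq. (9).

*Adjacent sites $x,y\in B$.* The jumps $x\to y$ and $y\to x$ have equal rates, and

$$
\beta(x,y)+\beta(y,x)=(a_x^2+a_y^2)R(x,y)+2(a_x-a_y)^2\ \ge\ (2-2/k)(a_x^2+a_y^2).
$$

These jumps delete $x$ and $y$, respectively. By Lemma 3, the sum of the true changes exceeds this sum by at most $17\Psi^{4/3}(\eta_x+\eta_y)$.

*A site $x\in B$ adjacent to $u$.* The jumps $u\to x$ and $x\to u$ have equal rates, and each changes $\Psi$ by $-\Psi$. On the other hand,

$$
\alpha(x)+\beta(x,u)=\xi(u,x)-2\Psi-2a_x\Phi+a_x^2\big(R(u,x)+2\big)\ \ge\ -2\Psi-\tfrac12\Psi^2 .
$$

Summing the excesses, weighted by their rates, proves the lemma. ∎

Both error terms can be paid for in advance. Fix $0<r\le\frac14$ and define

$$
W(u,B)=3+\sum_{x\in B}\big(r+\xi(u,x)\big),
$$

with $W=0$ once $u$ has merged.

If no terms were ever deleted, this expression would have negative drift, by Eq. (3). A jump onto $y\in B$ deletes a duplicate term $r+\xi(u,y)$. When $u$ merges, one value of $\xi$ becomes $-2+2/k$ and the others remain nonnegative, so resetting $W$ to zero lowers it by at least 1. Hence

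$$
\mathcal LW\le-\kappa-\sum_{x\in B}m_x\big(r+\xi(u,x)\big).
$$

Combining this with Lemma 4,

$$
\mathcal L\big(\Psi+17r^{4/3}W\big)\le-\frac2N\qquad\text{whenever }u\notin B\text{ and }\Psi\le r. \tag{10}
$$

### 4.3 Thinning the Lineages

The payment $W$ grows with the size of $B$. We control it by discarding lineages at each scale.

**Proposition 5.** *There is an absolute constant $M_*$ such that, for every nonempty $B$ and every $u\notin B$,*

$$
\boxed{\;\mathbb E\,T(u,B)\le\tfrac12M_*N\,\Psi(u,B).\;}
$$

*Proof.* Write $\tau=\frac2N\mathbb E\,T$. Let $M(r)$ be the least number $M\geq1$ such that $\tau\le M\Psi$ in every state with $\Psi\ge r$. By Eq. (5) and Lemma 3,

$$
\tau(u,B)\le\tfrac12\sum_xa_xR(u,x)\le\Gamma\le1+\Psi ,
$$

so $M(1/8)\le9$.

Start from any state $(u,B')$ with $u\notin B'$. Let $S\ge0$ be the first time at which $u$ has merged or $\Psi>r$. The strong Markov property and Eq. (10) give

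$$
\tau(u,B')\ \le\ M(r)\,\mathbb E\Big[\frac{2S}N+\Psi_S\Big]\ \le\ M(r)\big[\Psi(u,B')+17r^{4/3}W(u,B')\big]. \tag{11}
$$

Now suppose that $\psi=\Psi(u,B)\le1/8$. Take $r=2\psi$ and $n=\lceil\psi^{-7/6}\rceil$. Draw $n$ independent samples from $a$, and let $B'\subseteq B$ be the set of sites drawn.

Apply Eq. (9) to the empirical distribution of the samples. With parts 1 and 2 of Lemma 3, we get

$$
\mathbb E\,\Psi(u,B')\le\psi+\frac1n\sum_xa_x\big(R(u,x)-\Phi\big)\le\psi+\frac3n,
$$

$$
\mathbb E\,W(u,B')\le3+4n\psi\le11\,\psi^{-1/6}.
$$

Since $\tau(u,B)\le\tau(u,B')$, averaging Eq. (11) yields

$$
\tau(u,B)\le M(2\psi)\,\psi\,\big(1+500\,\psi^{1/6}\big).
$$

Thus $M(2^{-j-1})\le M(2^{-j})(1+500\cdot2^{-j/6})$ for $j\ge3$. We may take

$$
M_*=9\prod_{j\ge3}\big(1+500\cdot2^{-j/6}\big)<\infty .\qquad∎
$$

To finish Theorem 1, use the trial weights $a'=P\delta_o$, which are supported in $A$ and have $|a'|^2=1/k$. By Eq. (2), $Q(u,a')\ge0$ for every $u$, including $u\in A$. By Eq. (1),

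$$
\sum_uP^2(o,u)\,Q(u,a')=\big(Z-2P^3Z+P^2Z\big)_{oo}-1+\frac2k=\frac4k-\frac4N .
$$

Equations (6) and (9) and Proposition 5 now give $\bar\Lambda\le4M_*N/k$. Since $N\ge4$, Eq. (7) gives $(b/c)^*\ge k/(8M_*)$. This proves Theorem 1. ∎

## 5. Networks with Identical Neighborhoods

Our examples look like a tree at short range and like a torus at long range. Throughout this section $k\ge3$ is fixed, and $C_1,C_2,C_3$ are positive constants depending only on $k$.

### 5.1 The Construction

Consider the involutions

$$
\sigma_j(z)=3j-\frac1{z-3j},\qquad j=1,\dots,k,
$$

in $\mathrm{PSL}_2(\mathbb Z)$. Each maps the exterior of $[3j-1,3j+1]$ into that interval. The intervals are disjoint, so no nonempty reduced word in the $\sigma_j$ is the identity.

Reduce modulo a prime $\ell$, and let $H=\mathrm{PSL}_2(\mathbb F_\ell)$. As $\ell\to\infty$, the length of the shortest relation among the $\sigma_j$ tends to infinity.

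We use a theorem of Bourgain and Gamburd [5]: *if a finite subset of $\mathrm{SL}_2(\mathbb Z)$ generates a non-elementary subgroup, then the corresponding Cayley graphs of $\mathrm{SL}_2(\mathbb F_\ell)$, for all sufficiently large primes $\ell$, form an expander family.* Apply it to lifts of the products $\sigma_i\sigma_j$, which generate a free group of rank $k-1\ge2$. We obtain $\lambda<1$, independent of $\ell$, such that

$$
\Big\|\frac1k\sum_j\pi(\sigma_j)\Big\|\le\lambda \tag{12}
$$

for every nontrivial irreducible unitary representation $\pi$ of $H$.

Put $v_1=(1,0)$, $v_2=(0,1)$ and $v_j=(0,0)$ for $j\ge3$. Our graph has vertex set $H\times\mathbb Z_L^2\times\{+,-\}$ and edges

$$
(q,x,+)\sim(q\sigma_j,\ x+v_j,\ -),\qquad j=1,\dots,k .
$$

It is $k$-regular, with $N=2|H|L^2$, and its girth tends to infinity with $\ell$. Left multiplications, translations and the map $(q,x,\pm)\mapsto(q,-x,\mp)$ are automorphisms, so it is vertex-transitive. For $k=3$, it is a covering of the hexagonal lattice on a torus.

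The eigenvalues of $P$ are plus and minus the singular values of the matrices

$$
Y_{\pi,\omega}=\frac1k\sum_je^{i\omega\cdot v_j}\pi(\sigma_j),\qquad\omega\in\frac{2\pi}L\mathbb Z_L^2 .
$$

A nontrivial $\pi$ has dimension $d\ge2$, because $H$ is simple and nonabelian. For unit vectors $\phi$ and $\phi'$,

$$
|\langle\phi',Y_{\pi,\omega}\phi\rangle|^2\le\frac1k\sum_j|\langle\phi',\pi(\sigma_j)\phi\rangle|^2\le\frac1d+\lambda\Big(1-\frac1d\Big)\le\frac{1+\lambda}2 .
$$

The middle inequality is Eq. (12) applied within $\pi\otimes\bar\pi$. That representation has a single invariant direction, whose overlap with $\phi\otimes\bar\phi$ is $d^{-1/2}$.

So all eigenvalues are at most $1-1/C_1$, except possibly the numbers

$$
\varphi(\omega)=\frac1k\big|k-2+e^{i\omega_1}+e^{i\omega_2}\big|
$$

that come from the trivial representation. On $[-\pi,\pi]^2$, the function $1-\varphi$ vanishes only at the origin, where it has a nondegenerate quadratic minimum. Hence the graph is connected. Summing over the spectrum,

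$$
0\le p_t(o,o)-\frac1N\le e^{-t/C_1}+\frac\varepsilon t,\qquad\varepsilon=\max\Big\{\frac{C_2}{|H|},\ N^{-1/2}\Big\}\to0 . \tag{13}
$$

The eigenvalues $\varphi(\omega)$ make up a vanishing fraction of the spectrum. By dominated convergence, the remaining eigenvalues contribute $\gamma_0+o(1)$ to $Z_{oo}$, where $\gamma_0=(k-1)/(k-2)$ is the Green function of the $k$-regular tree at its root. The eigenvalues $\varphi(\omega)$ contribute

$$
\frac1N\sum_{\omega\ne0}\frac1{1-\varphi(\omega)}=\frac{(C_3+o(1))\ln L}{|H|}\qquad(L\to\infty).
$$

Given any $h_0\ge0$, put $\zeta=\gamma_0e^{h_0}$ and choose $L=\lceil\exp((\zeta-\gamma_0)|H|/C_3)\rceil$. Then

$$
Z_{oo}\to\zeta\qquad\text{as }\ell\to\infty. \tag{14}
$$

When $h_0=0$ we have $L=1$, and the second contribution is absent.

### 5.2 The Genealogy

Follow the lineages of $A$ and of the endpoint $u$ of a two-step walk from $o$. On the infinite tree, they eventually settle into a random partition $\mathcal P$.

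**Lemma 6.** *Fix $y>0$. On the graphs above, the partition at time $yN$ converges in law to the result of running Kingman's coalescent from $\mathcal P$ for time $h_0+2y/\zeta$, with each pair of blocks merging at rate 1.*

*Proof.* Put $\gamma(t)=\int_0^{2t}(p_r(o,o)-1/N)\,dr$. Equation (13) has two consequences.

(a) $\int_s^t(p_r(o,o)-1/N)\,dr\to0$ whenever $s\to\infty$ and $t/s=O(1/\varepsilon)$.

(b) $\gamma(t)\to\zeta$ uniformly for $t\ge\varepsilon N$.

For (b), use (a) and Eq. (14), together with the following tail bound. The inverse spectral gap is at most $\operatorname{tr}Z=NZ_{oo}$, so the integral beyond time $N$ is at most $NZ_{oo}(p_N(o,o)-1/N)\to0$.

Choose $t_0\to\infty$ so slowly that $\gamma(t_0)\to\gamma_0$ and the partition at time $t_0$ converges in law to $\mathcal P$. This is possible because the girth diverges.

Build the coalescing system from independent numbered walkers, discarding the higher-numbered walker at each merger. Errors below are uniform for times in $[t_0,yN]$, and random errors are small in $L^1$.

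*Step 1: resistances concentrate.* Let $X$ and $X'$ be independent walkers from $o$, and put $s_*=\min(t,\varepsilon N)$. Then

$$
\tfrac12R(X_t,X'_t)=\int_0^{s_*}\!p_r(o,o)\,dr-\int_0^{s_*}\!p_r(X_t,X'_t)\,dr+\int_{s_*}^\infty\!\big[p_r(o,o)-p_r(X_t,X'_t)\big]dr .
$$

The first term is $\gamma(t)+o(1)$, by (a). The other two integrals are nonnegative, with means

$$
\int_{2t}^{2t+s_*}p_r(o,o)\,dr\qquad\text{and}\qquad\int_{s_*}^{s_*+2t}\big(p_r(o,o)-1/N\big)\,dr .
$$

Both means tend to zero, by (a). Hence $\frac12R(X_t,X'_t)=\gamma(t)+o(1)$.

The same holds for walkers started within distance 2 of $o$. Their law at time $t$ is bounded by a constant times the law of walkers from $o$ at time $t+1$.

*Step 2: one merger.* Introduce the clock

$$
h(t)=\ln\frac{\gamma(t)}{\gamma(t_0)}+\frac{2(t-t_0)}{\zeta N},
$$

and suppose that $h(t)-h(s)=\Delta$ is small. Condition on the state at time $s$, and take two distinct lineages. Let $S$ be their merging time, and let $q$ be the conditional probability that $S\le t$. Equation (3) and Step 1 give

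$$
\gamma(s)=(1-q)\gamma(t)+\frac2N\,\mathbb E[\min(S,t)-s]+o(1).
$$

The conditional expectation on the right lies between $(1-q)(t-s)$ and $t-s$. By (b),

$$
\frac{t-s}{N\gamma(t)}=\frac{t-s}{N\zeta}+o(1).
$$

Solving for $q$, we find $q=\Delta+O(\Delta^2)+o(1)$.

*Step 3: two mergers.* Two walkers that meet remain together for the next unit of time with probability at least $e^{-2}$. Since $p_r(x,x')\le p_r(o,o)$, a given pair of independent walkers meets during $[s,t]$ with probability at most

$$
e^2\int_s^{t+1}p_r(o,o)\,dr=O(\Delta)+o(1).
$$

The last estimate uses (a).

Two mergers require two distinct pairs to meet. The later pair contains a walker that is independent of its partner and of the earlier pair. We can therefore apply the same bound again, starting from the earlier meeting. So two or more mergers have probability $O(\Delta^2)+o(1)$.

On a grid of mesh $\Delta$ in the clock $h$, the transition probabilities thus agree with those of Kingman's coalescent to within $O(\Delta^2)+o(1)$ per step. Also, $h(yN)\to h_0+2y/\zeta$. Let $\ell\to\infty$, and then $\Delta\to0$. ∎

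### 5.3 The Limiting Threshold

Start Kingman's coalescent with $K$ blocks descended from $A$ and a separate block for $u$. Let $I_K$ be the analogue of the expectation in Eq. (6). Conditioning on the first merger gives $I_1=2$ and

$$
\binom{K+1}2I_K=1+\binom K2I_{K-1}\qquad(K\ge2),
$$

so $I_K=2/K$.

Write $K_h$ for the number of blocks from $A$ at time $h$, and define

$$
F_K(h)=e^h\,\mathbb E\Big[\frac{\mathbf 1\{u\text{ is still apart at time }h\}}{K_h}\Big].
$$

Then $F_1\equiv1$, $F_K(0)=1/K$, and

$$
F_K'=\binom K2F_{K-1}-\Big[\binom{K+1}2-1\Big]F_K .
$$

By induction, $F_K$ has a limit at infinity, with $F_K(\infty)=\frac K{K+2}F_{K-1}(\infty)$. Thus

$$
F_K(\infty)=\frac6{(K+1)(K+2)} . \tag{15}
$$

From now on, let $K$ be the number of blocks of $\mathcal P$ that meet $A$. Let $\chi$ be the indicator that $u$ lies in none of them.

By Eqs. (5) and (14), mean pairwise merging times are $O(N)$ from every starting position. They therefore have uniformly exponential tails on the scale $N$, and we may integrate Lemma 6 in Eq. (6). Substituting $h=h_0+2y/\zeta$ gives $\bar\Lambda/N\to\gamma_0\,\mathbb E[\chi F_K(h_0)]$. By Eq. (7),

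$$
\boxed{\;(b/c)^*\ \longrightarrow\ \frac1{\gamma_0\,\mathbb E[\chi\,F_K(h_0)]}\;} \tag{16}
$$

as $\ell\to\infty$. The right-hand side is continuous for $h_0\in[0,\infty]$, and its values at the two ends are

$$
\theta_k^-=\frac1{\gamma_0\,\mathbb E[\chi/K]},\qquad\theta_k^+=\frac1{6\gamma_0\,\mathbb E\big[\chi/((K+1)(K+2))\big]} . \tag{17}
$$

We have $6/((K+1)(K+2))\le1/K$, strictly so when $K\ge3$. The tree is transient, so the event that $\chi=1$ and $K\geq3$ has positive probability. Hence $\theta_k^-<\theta_k^+$.

The intermediate value theorem supplies every limit in $[\theta_k^-,\theta_k^+)$. A diagonal sequence with $h_0\to\infty$ supplies the upper endpoint.

It remains to estimate Eq. (17) for large $k$. On the tree, two independent walkers at distance $d$ meet with probability $(k-1)^{-d}$. A union bound gives

$$
\Pr(\chi=0)\le\frac1k+\frac1{k-1}+\frac2{(k-1)^2}=O(1/k).
$$

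Let $V$ be the total number of departures from $o$ made by the $k+1$ independent walkers from $A$. Then $V-1$ is a sum of $k+1$ independent variables, each of which is at least $j$ with probability $(k-1)^{-j}$. Consequently,

$$
\mathbb E\,(3/2)^V\le\frac32\Big(1+\frac2{k-1}\Big)^{k+1}\le\frac32e^4 .
$$

Consider the $k$ branches of the tree at $o$. A branch keeps a lineage of its own if its walker never reaches $o$ and no other walker from $A$ enters it. So $k-2V\le K\le k+1$, and $k+1-K$ has exponential tails uniformly in $k$. It follows that

$$
\mathbb E\Big[\frac\chi K\Big]=\frac{1+O(1/k)}k,\qquad\mathbb E\Big[\frac\chi{(K+1)(K+2)}\Big]=\frac{1+O(1/k)}{k^2}.
$$

Since $\gamma_0=1+O(1/k)$, this proves Theorem 2. ∎

## 6. Discussion

### 6.1 Local Approximations

Take any estimate of the threshold that uses only a neighborhood of fixed radius and converges as $N\to\infty$. Pair approximation is one example. Such an estimate has the same limit on all the graphs of Theorem 2. On one of the sequences, it must therefore be wrong by a factor of at least

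$$
\sqrt{\theta_k^+/\theta_k^-}\sim\sqrt{k/6}.
$$

The information it misses is, in our examples, the single global number $Z_{oo}$. This number cancels from the Prisoner's Dilemma threshold, but it governs Eq. (16).

The effect is modest at low degree. For $k=3$ we have $K\le4$, so $\theta_3^+/\theta_3^-\le5/4$. Our examples are thus compatible with the resemblance that [1] observes between the hexagonal lattice and the random cubic graph. They show that the explanation by short loops does not extend to high degree.

### 6.2 Review

The perturbation argument behind Eq. (7) is standard. See Chen [3], and McAvoy and Allen [6], whose method computes the threshold for any one given graph. Allen *et al.* [7] develop related ancestral formulas for collective action.

Multiplayer games have been solved exactly on cycles [8, 9]. At higher degree, the closed-form results that I know come from pair approximation and its extensions [9, 10, 11]. The closest precedent for Theorem 2 is the observation of Peña *et al.* [9], in simulations, that lattices can be less favorable than a well-mixed population. Their examples have many short loops.

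The resistance martingale behind Eq. (5) is classical [12], and the sampling step in Section 4.3 is Maurey's empirical method [13]. Time-changed Kingman coalescents in two dimensions are due to Cox and Griffeath [14] and to Zähle, Cox and Durrett [15]. Lemma 6 adapts their picture to our graphs.

To my knowledge, Proposition 5 and both theorems are new.

### 6.3 Open Questions

The constant $C_*$ produced by our proof is enormous, so at practical degrees the two explicit bounds are the useful ones. I have not determined its best value, nor proved a linear bound for regular graphs that lack symmetry. I have also not proved that $k^2$ is the largest possible order of the threshold.
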